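# A counting proof for the lifted clique tree inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Fischer showed that a clique tree inequality whose clique tree misses at least two nodes can be lifted in two ways to a valid inequality of the symmetric quadratic traveling salesman problem. Their proof reroutes systems of paths until a dominating tour is found. We prove their theorem, under the same hypotheses, by counting components in each tooth and degrees in each handle. The proof needs no rerouting and no induction, treats both liftings at once, and does not assume the validity of the ordinary clique tree inequalities. The same count gives their lifting theorem for the asymmetric problem.

**Keywords:** quadratic traveling salesman problem, clique tree inequalities, lifting

**MSC:** 90C57, 90C27

## 1 Introduction

In the symmetric quadratic traveling salesman problem (SQTSP) one looks for a cheapest Hamiltonian cycle, or *tour*, when every triple of consecutive nodes carries a cost. Let $V$ be a set of $n$ nodes. For $Z\subseteq V$, let $Z^{\{2\}}$ be the set of edges $kl$ between distinct nodes of $Z$. A *2-edge* $kml=lmk$ is a path on three distinct nodes with middle node $m$, and $V^{\langle 3\rangle}$ is the set of all 2-edges. A tour is encoded by binary variables $x_{kl}$ and $y_{kml}$ that indicate its edges and 2-edges. The polytope of interest is

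$$P_{\mathbf{SQTSP}_n}=\operatorname{conv}\{(x,y)\colon (x,y)\text{ encodes a tour}\}.$$

Fischer and Helmberg [5] studied this polytope. They strengthened inequalities of the ordinary traveling salesman problem by giving certain 2-edges $kml$ the coefficient of the edge $kl$. They also found conflicting edges inequalities such as

$$x_{ij}+\sum_{m\in S_1}y_{imj}+\sum_{kl\in S_2^{\{2\}}}y_{kil}\le 1,\qquad V=\{i,j\}\,\dot\cup\,S_1\,\dot\cup\,S_2 .$$

The last sum contains 2-edges of a second kind, which *block* the node $i$: if one of them is used, no other term can contribute at $i$. Fischer and Fischer [4, Theorem 10] showed how to add both kinds of 2-edges to the clique tree inequalities of Grötschel and Pulleyblank [6]. Their result is Theorem 5 below.

The only earlier proof known to us is the one in [4]. It turns a tour into a system of paths and blocked nodes, and then removes the blocked nodes without losing weight. This takes three normalization lemmas and an induction over the clique tree with nine cases [4, Lemmas 3–5 and 7, Corollaries 8 and 9]. The resulting paths are completed to a new tour, to which the inequality of [6] is applied.

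Our purpose is to show that the blocked nodes can stay where they are. We keep the passage from tours to path systems, which is due to [4, 5], and replace everything after it by one count (Lemma 4). Without blocked nodes, this count is the classical parity argument for comb and clique tree inequalities, which asks whether some edge crosses the boundary of a handle inside a tooth; see Applegate, Bixby, Chvátal and Cook [1]. That idea also underlies the domino-parity inequalities of Letchford [7] and their extension to several handles by Cook, Espinoza and Goycoolea [3]. What we add is that every blocked node pays for itself in this argument. In a handle it lowers the available degree by two, and outside the handles it is an extra component of its tooth.

Section 2 recalls clique trees, Section 3 proves the theorem, and Section 4 treats the asymmetric problem. No result from the literature is used in the proofs.

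## 2 Clique tree inequalities

**Definition 1 ([6]).** A *clique tree* is a connected graph $C=(V_C,E_C)$, $V_C\subseteq V$, whose maximal cliques are divided into *handles* $\mathcal H$ and *teeth* $\mathcal T$ subject to the following conditions. Here $d(Z)$ denotes the number of other maximal cliques that meet $Z$.

* (a) The handles are pairwise disjoint, and so are the teeth.
* (b) Every tooth $T$ satisfies $2\le |T|\le n-2$, and $T^\circ:=T\setminus\bigcup_{H\in\mathcal H}H$ is nonempty.
* (c) For every handle $H$, the number $d(H)$ is odd and at least three.
* (d) If a handle $H$ meets a tooth $T$, then $C-(H\cap T)$ is disconnected.

Let $a_{kl}\in\{0,1,2\}$ be the number of members of $\mathcal H\cup\mathcal T$ that contain both $k$ and $l$. Thus $a_{kl}>0$ exactly when $kl\in E_C$. The clique tree inequality is $\sum_{kl}a_{kl}x_{kl}\le s(C)$, where

$$s(C):=\sum_{H\in\mathcal H}|H|+\sum_{T\in\mathcal T}\bigl(|T|-d(T)\bigr)-\frac{|\mathcal T|+1}{2}.\tag{1}$$

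We use a standard way of distributing $s(C)$ over the cliques (compare [2]).

**Lemma 2.** *Every clique tree satisfies*

$$s(C)=\sum_{H\in\mathcal H}\Bigl(|H|-\frac{d(H)+1}{2}\Bigr)+\sum_{T\in\mathcal T}\bigl(|T|-1\bigr).\tag{2}$$

**Proof.** Let $\Gamma$ be the bipartite graph that joins each handle to the teeth it meets. It is connected because $C$ is. Deleting a nonempty set $H\cap T$ from $C$ affects no other intersection of two maximal cliques. So if $\Gamma-HT$ were connected, then $C-(H\cap T)$ would be connected too, contrary to (d). Hence $\Gamma$ is a tree, and

$$\sum_{H}d(H)=\sum_T d(T)=|\mathcal H|+|\mathcal T|-1.$$

The right-hand sides of (1) and (2) therefore both equal $\sum_H|H|+\sum_T|T|-|\mathcal H|-\frac{3|\mathcal T|-1}{2}$. $\square$

## 3 The counting approach

We describe the path systems of [4] by their edge sets. For $F\subseteq E_C$ write $F[Z]:=F\cap Z^{\{2\}}$.

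**Definition 3.** A *path system* in $C$ is a pair $(F,B)$ with $F\subseteq E_C$ and $B\subseteq V_C$ such that $(V_C,F)$ is a forest of maximum degree at most two in which all nodes of $B$ are isolated. The nodes of $B$ are called *blocked*. The *weight* of the system is

$$\omega(F,B):=|B|+\sum_{kl\in F}a_{kl}=|B|+\sum_{Z\in\mathcal H\cup\mathcal T}|F[Z]|.$$

**Lemma 4.** *If $(F,B)$ is a path system in a clique tree $C$ and $T^\circ\not\subseteq B$ for every tooth $T$, then $\omega(F,B)\le s(C)$.*

**Proof.** Call a pair $(H,T)\in\mathcal H\times\mathcal T$ a *gap* if $H\cap T\ne\emptyset$ and no edge of $F$ joins $H\cap T$ to $T\setminus H$. Let $g(Z)$ be the number of gaps that involve $Z$.

For a tooth $T$ we count the components of the forest $(T,F[T])$, of which there are $|T|-|F[T]|$. For each gap $(H,T)$, the set $H\cap T$ contains a whole component. Each blocked node of $T^\circ$ is a component by itself, and an unblocked node of $T^\circ$ lies in one more. These components are all different, so

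$$|F[T]|+|B\cap T^\circ|\le |T|-1-g(T).\tag{3}$$

For a handle $H$ we count degrees. Each of the $d(H)-g(H)$ teeth that meet $H$ without forming a gap contains an edge of $F$ with exactly one end in $H$. These edges are distinct because the teeth are disjoint. As blocked nodes have degree zero,

$$2|F[H]|+d(H)-g(H)\le 2\bigl(|H|-|B\cap H|\bigr).$$

Thus the even number $2\bigl(|H|-|B\cap H|-|F[H]|+g(H)\bigr)$ is at least $d(H)$. Since $d(H)$ is odd, it is at least $d(H)+1$. In other words,

$$|F[H]|+|B\cap H|\le |H|-\frac{d(H)+1}{2}+g(H).\tag{4}$$

Add (3) over all teeth and (4) over all handles. The left-hand sides sum to $\omega(F,B)$, because the handles and the sets $T^\circ$ partition $V_C$. On the right, every gap is subtracted once and added once, and what remains is $s(C)$ by (2). $\square$

We can now prove the main theorem of [4].

**Theorem 5 (Fischer and Fischer [4, Theorem 10]).** *Let $C$ be a clique tree and let $V=V_C\,\dot\cup\,S_1\,\dot\cup\,S_2$ with $S_1,S_2\neq\emptyset$. Let $W_1,W_2\subseteq V_C$ each contain all handles, and suppose that*

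* *$|T\setminus W_1|=1$ for every tooth $T$ with $|T^\circ|<|S_2|$,*
* *$|T\setminus W_2|=1$ for every tooth $T$.*

*Then the following inequalities are valid for $P_{\mathbf{SQTSP}_n}$:*

$$\sum_{kl\in E_C}a_{kl}x_{kl}+\sum_{\substack{kml\in V^{\langle3\rangle}:\ m\in S_1\cup V_C,\\ km,\,ml\notin E_C}}a_{kl}\,y_{kml}+\sum_{\substack{kml\in V^{\langle3\rangle}:\\ m\in W_1,\ k,l\in S_2}}y_{kml}\le s(C),\tag{5}$$

$$\sum_{kl\in E_C}a_{kl}x_{kl}+\sum_{\substack{kml\in V^{\langle3\rangle}:\\ m\in S_1}}a_{kl}\,y_{kml}+\sum_{\substack{kml\in V^{\langle3\rangle}:\ m\in W_2,\\ k,l\in S_2\cup V_C,\ km,\,ml\notin E_C}}y_{kml}\le s(C).\tag{6}$$

These are inequalities (12) and (13) of [4], with the sums over handles and teeth collected in the coefficients $a_{kl}$.

**Proof.** Call a 2-edge $kml$ *free* if $km,ml\notin E_C$. All 2-edges in (5) and (6) are free. Put $(R,W)=(S_2,W_1)$ for (5) and $(R,W)=(S_2\cup V_C,W_2)$ for (6). Both inequalities then take the form

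$$\sum_{kl\in E_C}a_{kl}x_{kl}+\sum_{\substack{kml\text{ free}:\\ m\notin R}}a_{kl}\,y_{kml}+\sum_{\substack{kml\text{ free}:\\ m\in W,\ k,l\in R}}y_{kml}\le s(C).\tag{7}$$

Fix a tour and list its nodes in order as $v_0,v_1,\dots,v_{n-1}$, starting with $v_0\in S_2$. If the tour contains a free 2-edge $kml$ with $m\notin R$ and $kl\in E_C$, call $kl$ a *shortcut* that *skips* $m$. Let $F$ consist of the tour edges in $E_C$ and the shortcuts. Let $B$ consist of the middle nodes of those 2-edges of the tour that occur in the last sum of (7).

Since $v_0\in R\setminus V_C$, this node is neither an end of an edge of $F$ nor skipped. So the tour edges in $F$ have the form $v_iv_{i+1}$ and the shortcuts have the form $v_iv_{i+2}$, with all indices in $\{1,\dots,n-1\}$. In particular, no edge of $F$ arises twice, and the left-hand side of (7) equals $|B|+\sum_{kl\in F}a_{kl}$. It remains to check the hypotheses of Lemma 4.

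*$F$ is a forest of maximum degree at most two.* A tour edge $v_iv_{i+1}\in F$ lies in $E_C$, whereas a shortcut $v_iv_{i+2}$ requires $v_iv_{i+1}\notin E_C$. So each node has at most one $F$-neighbor later in the list and, symmetrically, at most one earlier. This bounds the degrees. It also excludes cycles, since the earliest node of a cycle would have two later neighbors.

*The nodes of $B$ are isolated.* The two tour edges at such a node are not in $E_C$. Its two tour neighbors lie in $R$, so neither is skipped and no shortcut ends at the node.

*No tooth has $T^\circ\subseteq B$.* Otherwise $T\subseteq W$, because $W$ contains $B$ and all handles. By the assumptions on $W_1$ and $W_2$, we are then dealing with (5), and $|T^\circ|\ge|S_2|$. Each node of $T^\circ$ has both tour neighbors in $S_2$, and these $2|T^\circ|\ge 2|S_2|$ edges use up all tour edges at $S_2$. Hence no tour edge leaves $T^\circ\cup S_2$. This is impossible, since the tour also visits $S_1\ne\emptyset$.

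Lemma 4 now gives (7). $\square$

## 4 The asymmetric case

Lemma 4 also yields the directed lifting theorem of [4]. Let $V^{(2)}$ and $V^{(3)}$ be the sets of ordered pairs (*arcs*) and ordered triples (*2-arcs*) of distinct nodes. The polytope $P_{\mathbf{AQTSP}_n}$ is the convex hull of the vectors $(\bar x,\bar y)$ that indicate the arcs and 2-arcs of a directed tour.

**Theorem 6 (Fischer and Fischer [4, Theorem 14]).** *Let $n\ge5$, let $C$ be a clique tree, and let $V=V_C\,\dot\cup\,S_1\,\dot\cup\,S_2\,\dot\cup\,S_3\,\dot\cup\,S_4$, where $S_2\ne\emptyset$ or $|V_C|<|S_1\cup S_3\cup S_4|$. Let $W=U_1\,\dot\cup\,U_2\subseteq V_C$ contain all handles and satisfy $|T\setminus W|=1$ for every tooth $T$. Define*

$$\begin{aligned}
A&:=\{(k,m,l)\in V^{(3)}\colon m\in S_1\cup V_C,\ km,ml\notin E_C\}\\
&\qquad\cup\bigl(U_1\times S_3\times(V_C\setminus U_1)\bigr)\cup\bigl(U_2\times S_4\times(V_C\setminus U_2)\bigr),\\
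A'&:=V^{(3)}\cap\Bigl[\bigl((S_2\cup S_3)\times U_1\times(S_2\cup S_4)\bigr)\cup\bigl((S_2\cup S_4)\times U_2\times(S_2\cup S_3)\bigr)\Bigr].
\end{aligned}$$

*Then the following inequality is valid for $P_{\mathbf{AQTSP}_n}$:*

$$\sum_{(k,l)\in V^{(2)}}a_{kl}\,\bar x_{(k,l)}+\sum_{(k,m,l)\in A}a_{kl}\,\bar y_{(k,m,l)}+\sum_{(k,m,l)\in A'}\bar y_{(k,m,l)}\le s(C).\tag{8}$$

This is inequality (18) of [4]. There, a 2-arc of $A$ with $m\in S_3\cup S_4$ and $a_{kl}=2$ is listed in two separate sums.

**Proof.** Fix a directed tour. Let $\vec F$ be the set of arcs $(k,l)$ with $kl\in E_C$ for which the tour contains $(k,l)$ or a 2-arc $(k,m,l)\in A$. In the latter case we say that $(k,l)$ skips $m$. Every $(k,m,l)\in A$ has $km,ml\notin E_C$, so as before at most one arc of $\vec F$ leaves each node and at most one enters it.

Suppose that $\vec F$ contains a directed cycle, possibly of length two. Reinserting the skipped nodes gives a closed directed walk along the tour, which must visit all of $V$. So every node outside $V_C$ is skipped by one of the at most $|V_C|$ arcs of the cycle. This forces $S_2=\emptyset$ and $|S_1\cup S_3\cup S_4|\le|V_C|$, contrary to the assumption. Hence $\vec F$ consists of node-disjoint directed paths. Let $F$ be its set of underlying edges.

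Let $B$ be the set of middle nodes of the tour's 2-arcs in $A'$, and consider $v\in B\cap U_1$. Both tour neighbors of $v$ lie outside $V_C$. Its successor is in $S_2\cup S_4$ and can be skipped only by an arc that starts in $U_2$. Its predecessor is in $S_2\cup S_3$ and can be skipped only by an arc that ends outside $U_1$. So $v$ is isolated in $F$. The same holds for $v\in B\cap U_2$, by exchanging $U_1,S_3$ with $U_2,S_4$.

Thus $(F,B)$ is a path system whose weight is the left-hand side of (8). For each tooth $T$, the node in $T\setminus W$ belongs to $T^\circ\setminus B$, so Lemma 4 applies. $\square$

## References

[1] D. L. Applegate, R. E. Bixby, V. Chvátal, and W. J. Cook. *The Traveling Salesman Problem: A Computational Study*. Princeton University Press, 2006.

[2] S. C. Boyd and W. H. Cunningham. Small travelling salesman polytopes. *Mathematics of Operations Research*, 16:259–271, 1991.

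[3] W. J. Cook, D. G. Espinoza, and M. Goycoolea. Generalized domino-parity inequalities for the symmetric traveling salesman problem. *Mathematics of Operations Research*, 35(2):479–493, 2010.

[4] A. Fischer and F. Fischer. An extended approach for lifting clique tree inequalities. Preprint 2012-13, Fakultät für Mathematik, Technische Universität Chemnitz, 2012. A journal version appeared in *Journal of Combinatorial Optimization* in 2015. Our numbering and comparisons refer to the preprint.

[5] A. Fischer and C. Helmberg. The symmetric quadratic traveling salesman problem. *Mathematical Programming*, 142:205–254, 2013.

[6] M. Grötschel and W. R. Pulleyblank. Clique tree inequalities and the symmetric travelling salesman problem. *Mathematics of Operations Research*, 11(4):537–569, 1986.

[7] A. N. Letchford. Separating a superclass of comb inequalities in planar graphs. *Mathematics of Operations Research*, 25(3):443–454, 2000.
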